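# The Price of Constant-Time Updates: Tight Cell-Probe Bounds for Single-Source Graph Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao et al. showed that Approximate Graph Propagation (AGP) can be supported on a dynamic undirected graph with $O(1)$ amortized update time. We determine the best query time compatible with such updates. Our bounds cover one-hot input vectors, exponents with $a+b=1$, and a class of *regular* hop weights. This class includes Personalized PageRank, the heat kernel, and $L$-hop propagation for $L$ above a constant.

Let $\bar L$ be the mean hop count and $\delta$ a sufficiently small threshold. Estimating one specified entry takes $\Theta(\bar L/\delta)$ time. For constant $b>0$, estimating all entries above $\delta$ simultaneously takes $\Theta(\bar L\,\delta^{-1/b}\log(1/\delta))$ time. Each bound holds whenever its value lies between $n^{\Omega(1)}$ and $n$, where $n$ is the number of vertices.

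The lower bounds are unconditional. They hold in the cell-probe model with $O(\log n)$-bit cells, and they allow arbitrary indexes, amortization and constant error probability. Plain random walks attain them. In this range, therefore, no index with constant update time improves the worst-case cost of random walks by more than a constant factor.

## 1 Introduction

Personalized PageRank (PPR), heat kernel PageRank and the feature smoothing of several graph neural networks are instances of one formula, due to Wang et al. [1]:

$$\boldsymbol\pi=\sum_{i\ge0}w_i\,(\mathbf D^{-a}\mathbf A\mathbf D^{-b})^i\,\mathbf x. \tag{1}$$

Here $\mathbf A$ and $\mathbf D$ are the adjacency and degree matrices, and $w$ is a probability distribution on hop counts. AGP asks for the entries of $\boldsymbol\pi$ above a threshold $\delta$, up to a constant relative error.

The state of the art on dynamic graphs is *AGP-Dynamic*, by Zhao, Zhang, Wang, Gan, Bao and Qi [2]. It handles an edge update in $O(1)$ amortized time. Apart from reading its input, a query takes expected time

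$$O\!\left(\log n\cdot \frac{L\,Z}{\delta}\right),\qquad Z=\sum_{i=1}^{L}\Big(\sum_{j\ge i}w_j\Big)\big\|(\mathbf D^{-a}\mathbf A\mathbf D^{-b})^i\mathbf x\big\|_1, \tag{2}$$

where $L$ is the depth at which (1) is truncated. The structure stores little beyond adjacency lists grouped by degree. Could a more elaborate index with the same update time answer queries much faster? Existing lower bounds leave this open for two reasons.

**Gap 1: Lower Bounds for Propagation Restrict the Algorithm.** Bertram and Jensen [3] and Cui, Wei and Yang [4] prove query lower bounds for PPR on undirected graphs. Jiang et al. [5] prove an $\Omega(\min\{m,\log(1/\delta)/\delta\})$ bound for single-source PPR on directed graphs with $m$ edges. These results count accesses to a prescribed graph oracle, so they do not apply to arbitrary indexes. For dynamic graphs, the bounds of Jayaram et al. [6] concern an explicitly maintained vector. The hardness result of Peng et al. [7] concerns directed graphs and assumes the OMv conjecture.

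**Gap 2: Cell-Probe Bounds Exclude Sampling or Are Too Small.** Pătraşcu and Thorup [8] proved that dynamic connectivity with $o(\log n)$ update time needs $n^{1-o(1)}$ query time. This is the closest earlier result. However, it is a zero-error bound, whereas AGP algorithms err with constant probability. Its $n^{o(1)}$ loss also exceeds the logarithmic factors at issue in [2]. The amortized bounded-error results of [10, 11], for other dynamic problems, are polylogarithmic.

We close both gaps. The propagation results below assume a one-hot $\mathbf x$, $a+b=1$, regular weights (Section 2.1), a sufficiently small $\delta$, and a bound whose value lies between $n^{\Omega(1)}$ and $n$. Write $\bar L=\sum_i iw_i$.

- **A Tight Bound for One Entry.** With $O(1)$ amortized update time, estimating one specified entry needs $\Omega(\bar L/\delta)$ probes. Output size cannot explain this cost, because the output is one number.

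- **A Tight Bound for the Whole Vector.** For constant $b>0$, simultaneous accuracy at all entries above $\delta$ needs $\Omega(\bar L\delta^{-1/b}\log(1/\delta))$ probes. This holds for every constant success probability.

- **The Room Left in AGP-Dynamic.** For $(a,b)=(0,1)$ we have $Z\le\bar L$. Under a per-entry guarantee, (2) can therefore be improved by at most $O(L\log n)$. Under the simultaneous guarantee with $\delta=n^{-\Theta(1)}$, only the factor $L$ can be removed.

- **A Monte Carlo Threshold for Connectivity.** The same proof shows that dynamic connectivity with $O(1)$ amortized update time needs $\Omega(n)$ query time, even in forests and with error probability $1/3$.

**Table 1.** Optimal query time with $O(1)$ amortized updates, under the assumptions above.

| Applications | $(a,b)$ | One entry | Whole vector |
|---|---|---|---|
| PPR, heat kernel, $L$-hop transition | $(0,1)$ | $\Theta(\bar L/\delta)$ | $\Theta(\bar L\delta^{-1}\log\frac1\delta)$ |
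| APPNP, GDC, SGC | $(\frac12,\frac12)$ | $\Theta(\bar L/\delta)$ | $\Theta(\bar L\delta^{-2}\log\frac1\delta)$ |
| Single-target PPR | $(1,0)$ | $\Theta(\bar L/\delta)$ | not treated |

**Techniques and Their Origins.** The grid of permutations and the accounting over a time tree are due to Pătraşcu and Demaine [9]. From [8] we take the use of cheap edge insertions to pose a large query, and the simulation through a Bloom filter. Paying for a set of addresses instead of a sequence follows cell sampling [14]. Section 4.1 builds on the information method for set disjointness [12] and on the conditioning argument of Molinaro, Woodruff and Yaroslavtsev [13].

These tools alone lose a factor of $\log n$: disjointness forces only a constant number of bits per element, while one probe returns $\Theta(\log n)$ bits. Our main new step is an entropy inequality for permutations (Lemma 3). It implies that, under constant update time, each probe contributes on average only $O(1)$ bits about a disjointness instance hidden behind a random permutation (Lemma 4).

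## 2 Preliminaries

### 2.1 Problem Definition

Graphs are simple, undirected and unweighted. Logarithms have base 2, and $H$ and $I$ denote entropy and mutual information. Throughout, $a,b\ge0$, $a+b=1$, and $\mathbf x=\mathbf e_s$ for a non-isolated vertex $s$. Isolated vertices play no role in (1).

Let $d_v$ be the degree of $v$. Let $P^i(u,v)$ be the $i$-step transition probability of the simple random walk, and put $\psi(u,v)=\sum_iw_iP^i(u,v)$. Since $\mathbf D^{-a}\mathbf A\mathbf D^{-b}=\mathbf D^{-a}(\mathbf A\mathbf D^{-1})\mathbf D^{a}$ and the walk is reversible,

$$\boldsymbol\pi(v)=(d_s/d_v)^a\,\psi(s,v)=(d_v/d_s)^b\,\psi(v,s). \tag{3}$$

**Queries.** Fix constants $c,p\in(0,1)$.

- An *entry query* names a vertex $v$. With probability at least $2/3$, its answer must be within $c\max\{\boldsymbol\pi(v),\delta\}$ of $\boldsymbol\pi(v)$.
- A *vector query* returns $\hat{\boldsymbol\pi}$. With probability at least $p$, the bound $|\hat{\boldsymbol\pi}(v)-\boldsymbol\pi(v)|\le c\,\boldsymbol\pi(v)$ must hold simultaneously for all $v$ with $\boldsymbol\pi(v)>\delta$.

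The problem definition in [2] asks for vector queries. Its error analysis applies Chebyshev's inequality at one vertex, which corresponds to entry queries. We treat both.

**Model.** Memory consists of cells of $\omega=O(\log n)$ bits, and an address fits in a cell. A probe reads a cell and may overwrite it. Computation, output and access to a random string are free. Queries may modify memory.

A structure has amortized update time $t_u$ and query time $t_q$ if every fixed sequence of $y$ edge updates and $y'$ queries, starting from the empty graph, takes at most $yt_u+y't_q$ probes in expectation. The error guarantee applies to each query of each fixed sequence.

**Regular Weights.** For an integer $h$, call $w$ *$(h,\kappa)$-regular* if

$$\sum_{i=h}^{2h}w_i\ge\frac1\kappa\qquad\text{and}\qquad \bar L\le\kappa h.$$

Then $h/\kappa\le\bar L\le\kappa h$. We will need $h\ge h_0$ for a constant $h_0$ that does not depend on $\kappa$. For any given $h_0$, the following weights qualify with a constant $\kappa$:

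- $L$-hop weights with $L\ge h_0$, taking $h=L$.
- PPR weights $\alpha(1-\alpha)^i$ with $\alpha$ bounded away from 1, taking $h=\max\{h_0,\lceil1/\alpha\rceil\}$.
- Heat kernel (Poisson) weights with mean bounded away from 0, taking $h=\max\{h_0,\lceil3\bar L/4\rceil\}$.

### 2.2 The Baseline Algorithm

Our lower bounds are matched by the Monte Carlo method [15], combined with reversibility as in [16]. We include the standard argument.

**Fact 1.** *With $O(1)$ expected amortized update time, entry queries take $O((1+\bar L)/\delta)$ expected time. For constant $b>0$ and $\delta\le1/2$, vector queries take $O((1+\bar L)\delta^{-1/b}\log(1/\delta))$ expected time. The parameters $a,b,w,\delta,s$ may arrive with the query.*

*Proof.* Keep adjacency arrays and a hash table of edge positions. A walk with length drawn from $w$ costs $O(1+\bar L)$ in expectation.

For an entry query, one of the two degree factors in (3) is at most 1. Estimate the corresponding value of $\psi$ from $y=\lceil3/(c^2\delta)\rceil$ walks. The resulting estimate of $\boldsymbol\pi(v)$ is unbiased with variance at most $\boldsymbol\pi(v)/y$, so Chebyshev's inequality applies.

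For a vector query, (3) gives $\boldsymbol\pi(v)=\psi(s,v)^b\psi(v,s)^a\le\psi(s,v)^b$. Every relevant $v$ thus has $\psi(s,v)>\delta^{1/b}$, and there are at most $\delta^{-1/b}$ such vertices. By Chernoff and union bounds, $O(\delta^{-1/b}\log(1/\delta))$ walks from $s$ suffice. ∎

## 3 Our Hard Instance

We first describe an abstract dynamic problem, which Section 5 realizes in a graph. Its parameters are positive integers $J,N,K$ and a power of two $\ell$. Put $U=JNK$. Split $[U]$ into $J$ *groups*, each consisting of $N$ *blocks* of $K$ coordinates.

**The Sets.** A *draw* consists of marks $\xi$ and two sets $X,S\subseteq[U]$. The groups are independent, and each is generated as follows.

1. Mark each coordinate $\mathsf x$ or $\mathsf s$ by a fair coin.
2. With probability $1/2$, choose a uniformly random block and change all its marks to $*$. This block is *starred*.
3. Put each coordinate marked $\mathsf x$ or $*$ into $X$ with probability $1/2$. Put each coordinate marked $\mathsf s$ or $*$ into $S$ with probability $1/2$. All these choices are independent.

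The *overlap* of a group is the number of its coordinates in $X\cap S$. It is at most $K$. An *answer* has one bit per group. A bit is wrong if it is 1 and the overlap is 0, or if it is 0 and the overlap is at least $K/32$. An answer is correct if no bit is wrong.

**The Track Problem.** Take columns $0,\dots,\ell$ of $U$ vertices each. A permutation $\sigma_j$, initially the identity, matches column $j-1$ to column $j$. The matchings form $U$ disjoint paths, called *tracks*.

There are $\ell$ rounds, numbered $r=0,\dots,\ell-1$. Round $r$ uses column $j=1+\operatorname{rev}(r)$, where $\operatorname{rev}$ reverses a string of $\log\ell$ bits.

1. Replace $\sigma_j$ by a uniformly random permutation.
2. Make a fresh draw $(\xi,X,S)$ and set $T=\sigma_j\circ\cdots\circ\sigma_1(X)$.
3. Give $(\sigma_j,S,T)$ to the algorithm, which must return an answer for $(X,S)$.

Thus the algorithm sees $S$ in column 0, but sees $X$ only through its image in column $j$. It retains information between rounds only in its cells. It has *error* $\eta$ if, on every possible input sequence, each round's answer is incorrect with probability at most $\eta$. There are finitely many input sequences, so we may treat the algorithm's coins as a discrete random variable.

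## 4 Theoretical Analysis

We bound the information that correct answers require, and then the information that probes can supply.

### 4.1 The Information Required

Call a random variable $M$ a *product message* if

$$\Pr[M=m\mid\xi,X,S]=A_m(X)\,B_m(S)$$

for some nonnegative functions $A_m,B_m$. The definition also applies to several draws together, or to part of one draw.

We use one closure property. Suppose we keep some coordinates as the input and generate the others independently of them. Append to $M$ the membership bits of some of those other coordinates and the marks of the rest. The result is a product message for the kept coordinates. Indeed, given the marks, the unrevealed bits of $X$ and of $S$ are independent, so the average of $A_mB_m$ factors.

**Lemma 1.** *For every $p\in(0,1)$ there is $\epsilon=\epsilon(p)\in(0,1]$ with the following property. Let $M$ be a product message for one group. Let $\mathcal O$ be a set of its values with $\Pr[M\in\mathcal O\mid\text{no starred block}]\ge p$. If $I(X,S;M\mid\xi)\le\epsilon NK$, then*

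$$\Pr\big[M\in\mathcal O\text{ and }|X\cap S|\ge K/32\big]\ge\epsilon\,16^{-K}.$$

*Proof.* Until the last step, condition on having no starred block. This event has probability $1/2$ and is determined by $\xi$, so the information is now at most $2\epsilon NK$.

For a coordinate $j$, let $I_j=I(X_j,S_j;M\mid\xi)$, where $X_j,S_j$ are its membership bits. The coordinates are independent given $\xi$, so $\sum_jI_j\le2\epsilon NK$. Hence at least $N/2$ blocks have $\sum_{j\in\text{block}}I_j\le4\epsilon K$. Fix such a block.

Let $M'$ consist of $M$ and the marks outside the block, and let $Q$ be its law. For arbitrary subsets $x,y$ of the block, let $Q_{x,y}$ be the law of $M'$ when $X$ and $S$ equal $x$ and $y$ on the block and all other blocks are generated without stars. By the closure property,

$$Q_{x,y}(m)\,Q_{x',y'}(m)=Q_{x,y'}(m)\,Q_{x',y}(m). \tag{4}$$

*Step 1: The posterior marginals are nearly unchanged.* For $j$ in the block, let $Q^j_{00},Q^j_{10},Q^j_{01}$ be the laws of $M'$ given the three possible values of $(X_j,S_j)$. The other marks are independent of coordinate $j$, so $I(X_j,S_j;M'\mid\xi_j)\le I_j$.

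Apply Pinsker's inequality for each of the two values of $\xi_j$. It shows that $Q^j_{10}$ and $Q^j_{01}$ are within $O(\sqrt{I_j})$ of $Q^j_{00}$ in $\ell_1$ distance. Since $Q$ is a mixture of the three laws, they are also within $O(\sqrt{I_j})$ of $Q$. Bayes' rule gives

$$\mathbb E\left|\Pr[j\in X\mid M']-\tfrac14\right|=\tfrac14\|Q^j_{10}-Q\|_1=O(\sqrt{I_j}),$$

and likewise for $S$. Define

$$e(m)=\sum_{j\in\text{block}}\Pr[j\in X\mid M'=m]\,\Pr[j\in S\mid M'=m].$$

By Cauchy–Schwarz, $\mathbb E|e(M')-K/16|=O(K\sqrt\epsilon)$.

Call $m$ *good* if its $M$-part lies in $\mathcal O$ and

$$e(m)\ge\frac K{20},\qquad \sum_{x,y}Q_{x,y}(m)\le\frac4p\,4^K\,Q(m).$$

By Markov's inequality, each displayed condition fails with probability at most $p/4$, provided $\epsilon$ is small enough. The good values therefore have $Q$-measure at least $p/2$.

*Step 2: Every good value also arises from a large overlap.* Fix a good $m$. Sample $(x,y)$ and $(x',y')$ independently from the distribution of the block given $M'=m$. The quantity $|x\cap y'|$ has mean $e(m)$ and is at most $K$. It is therefore at least $K/32$ with probability at least $\frac1{20}-\frac1{32}>\frac1{60}$.

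The posterior probability of $(x,y)$ is its prior probability times $Q_{x,y}(m)/Q(m)$. So $Q_{x,y}(m)<Q(m)/200$ has posterior probability at most $1/200$, and the same holds for $(x',y')$. Since $\frac2{200}<\frac1{60}$, some pair of samples satisfies

$$|x\cap y'|\ge K/32,\qquad Q_{x,y}(m),\ Q_{x',y'}(m)\ge Q(m)/200.$$

By (4) and the upper bound on $Q_{x',y}(m)$ for a good $m$,

$$Q_{x,y'}(m)\ge\frac{p}{160000}\,4^{-K}\,Q(m).$$

*Step 3: Summation.* Return to the unconditioned distribution. The fixed block is starred with probability $1/(2N)$. It then takes any given value with probability $4^{-K}$, and the other blocks have no stars. Summing over good $m$ and over the $N/2$ or more eligible blocks gives probability at least

$$\frac N2\cdot\frac1{2N}\cdot4^{-K}\cdot\frac p2\cdot\frac{p}{160000}\,4^{-K}.$$

This is at least $\epsilon16^{-K}$ when $\epsilon$ is small enough. ∎

From now on, assume that the error satisfies

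$$\eta\le\min\left\{1-p,\ \tfrac{\epsilon}{2}\,J\,16^{-K}\right\}. \tag{5}$$

**Lemma 2.** *Let $M$ be a product message for $k$ independent draws $(\boldsymbol\xi,\mathbf X,\mathbf S)$. Suppose $M$ contains an answer for each draw, and for all fixed values of the draws, each answer is incorrect with probability at most $\eta$. Under (5),*

$$I(\mathbf X,\mathbf S;M\mid\boldsymbol\xi)\ge\epsilon kU/2.$$

*Proof.* Order all $kJ$ groups, draw by draw. For a group $g$, the variable $M_g=(M,\mathbf X_{<g},\mathbf S_{<g},\boldsymbol\xi_{>g})$ is a product message for that group. The groups are independent. Moreover, given $(\mathbf X_{<g},\mathbf S_{<g})$, the marks $\boldsymbol\xi_{<g}$ are independent of $M$ and the remaining groups jointly. Hence

$$I_g:=I(X_g,S_g;M_g\mid\xi_g)=I(X_g,S_g;M\mid\mathbf X_{<g},\mathbf S_{<g},\boldsymbol\xi).$$

By the chain rule, the $I_g$ sum to the information in the statement.

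Let $\mathcal O_g$ be the set of values of $M_g$ in which the bit of $g$ is 0 and no earlier bit of the same draw is wrong. Given that $g$ has no starred block, this set has probability at least $1-\eta\ge p$. If $I_g\le\epsilon NK$, Lemma 1 shows that $g$ carries the *first* wrong bit of its draw with probability at least $\epsilon16^{-K}$.

Within a draw these events are disjoint, and their total probability is at most $\eta$. By (5), at most $J/2$ groups of each draw have $I_g\le\epsilon NK$. The remaining groups contribute at least $k(J/2)\epsilon NK$. ∎

### 4.2 An Entropy Inequality for Permutations

The next lemma says that side information which helps to invert a permutation on many different sets must reveal much about the permutation itself.

**Lemma 3.** *Let $\Phi=(\phi_1,\dots,\phi_k)$ be independent uniform permutations of $[U]$. Let $\mathbf X=(X_1,\dots,X_k)$ be random subsets of $[U]$, and let $\mathbf T=(\phi_1(X_1),\dots,\phi_k(X_k))$. For any jointly distributed variable $\Lambda$ and any integer $q\ge1$,*

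$$H(\mathbf T\mid\Phi,\Lambda)-H(\mathbf X\mid\mathbf T,\Lambda)\le\frac{I(\Phi;\Lambda)+k\,2^q\log(U+1)}{q}.$$

*Proof.* Given $(\Phi,\Lambda)$, take $q$ independent copies of $(\mathbf X,\mathbf T)$. Denote them collectively by $(\mathbf X^*,\mathbf T^*)$. Then

$$\begin{aligned}H(\Phi\mid\Lambda)+qH(\mathbf T\mid\Phi,\Lambda)&=H(\Phi,\mathbf T^*\mid\Lambda)\\&\le H(\mathbf T^*)+qH(\mathbf X\mid\mathbf T,\Lambda)+H(\Phi\mid\mathbf T^*,\mathbf X^*).\end{aligned}\tag{6}$$

Fix an index $r$. The $q$ copies of $T_r$ partition $[U]$ into $2^q$ labeled parts, according to membership pattern. Let their sizes be $n_1,\dots,n_{2^q}$. This size vector has at most $(U+1)^{2^q}$ possible values. Given it, the copies of $T_r$ have at most $U!/\prod_i n_i!$ possible values.

The permutation $\phi_r$ maps each part defined by the copies of $X_r$ onto the corresponding part for $T_r$. Given both partitions, it has at most $\prod_in_i!$ possible values. The factorials cancel, so

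$$H(\mathbf T^*)+H(\Phi\mid\mathbf T^*,\mathbf X^*)\le k\log U!+k2^q\log(U+1).$$

Substitute this in (6) and use $H(\Phi)=k\log U!$. ∎

### 4.3 The Information Supplied by Probes

Build a complete binary tree whose leaves are the rounds in time order. Fix a node with $k$ rounds under each child. Let $W$ be the set of cells written in its left rounds, and $R$ the set of cells probed in its right rounds. Let $(\boldsymbol\xi,\mathbf X,\mathbf S)$ be the draws of the right rounds, and $\mathbf T$ their images.

**Lemma 4.** *Suppose $U\ge4$ and $\omega=O(\log U)$. For every integer $\lambda\ge2$, there is a product message $M$ that contains the algorithm's answers in the right rounds and satisfies*

$$I(\mathbf X,\mathbf S;M\mid\boldsymbol\xi)\le C_1\left[\log\lambda\left(\mathbb E|W\cap R|+\frac{\mathbb E|W|+\mathbb E|R|}{\lambda}+\frac{\mathbb E|W|+1}{\log U}\right)+kJ+k\sqrt U\right].$$

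*The constant $C_1$ depends only on the constant in $\omega=O(\log U)$.*

*Proof.* For each integer $y$ up to the number of addresses, choose an independent uniformly random function $f_y$ from addresses to $[\lambda(y+1)]$. Let the *public data* $\Psi$ consist of:

- these functions and the algorithm's coins;
- all inputs before the left rounds;
- the draws of the left rounds;
- the new permutations of the right rounds.

Let $\phi_r$ be the product $\sigma_j\circ\cdots\circ\sigma_1$ used in the $r$-th right round, so that $T_r=\phi_r(X_r)$. Put $\Phi=(\phi_1,\dots,\phi_k)$.

By bit reversal, the columns of the left and right rounds alternate in sorted order, starting with a left column. List the right rounds by column. Each product then involves exactly one left permutation that the preceding products do not involve. Given $\Psi$, the left permutations are therefore in bijection with $\Phi$.

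It follows that $\Phi$ is uniform, and that $\Psi$, $\Phi$ and $(\boldsymbol\xi,\mathbf X,\mathbf S)$ are mutually independent. Also, $(\Psi,\Phi)$ determines the execution up to the end of the left rounds.

*Step 1: The message.* Write $f=f_{|W|}$. Let $C$ list the cells of $W$ whose hash value lies in $f(R)$, with their addresses and their contents at the end of the left rounds. Let $o$ be the $kJ$ answer bits. Define

$$\tau=(|W|,\,f(W),\,C,\,o),\qquad M=(\Psi,\mathbf T,\tau).$$

The execution does not depend on the hash functions. A cell of $W\setminus R$ enters $C$ with probability at most $|R|/(\lambda(|W|+1))$. Thus

$$\mathbb E|C|\le\mathbb E|W\cap R|+\mathbb E|R|/\lambda. \tag{7}$$

*Step 2: $M$ is a product message.* Fix $\Psi$ and a possible value $(y,F,C,o)$ of $\tau$. Write $f=f_y$, and let $F'$ be the set of hash values of the addresses in $C$. We claim that $\tau$ takes this value exactly when both of the following conditions hold.

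- **(L)** $|W|=y$, $f(W)=F$, and $C$ lists exactly the cells of $W$ that hash into $F'$, with their correct contents.
- **(R)** Take the memory from before the left rounds, overwrite it with $C$, and run the right rounds. This run halts, outputs $o$, and probes a set $R'$ with $f(R')\cap F=F'$.

If $\tau$ has this value, then (L) holds. The overwritten memory agrees with the true memory on $R$, so the two runs coincide and (R) holds.

Conversely, assume (L) and (R). Every cell of $R'\cap W$ hashes into $F'$, so it appears correctly in $C$. The two memories therefore agree on $R'$. The runs again coincide, and $\tau$ has the stated value.

Condition (L) depends only on $\Phi$, and condition (R) only on $(\mathbf S,\mathbf T)$. Consequently, given the draws, the probability of a value of $M$ is the product of three terms:

- the probability of its $\Psi$;
- the probability over $\Phi$ that (L) holds and $\Phi$ maps $\mathbf X$ to its $\mathbf T$;
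- the indicator of (R).

For a fixed value of $M$, the second term depends only on $\mathbf X$ and the third only on $\mathbf S$.

*Step 3: Two entropy bounds.* Given $(\Psi,\Phi)$, the list $C$ is specified by a subset of the known set $W$. A bit with mean $z$ has entropy at most

$$z\log\lambda-\log(1-1/\lambda)\le z\log\lambda+2/\lambda.$$

By subadditivity,

$$H_1:=H(\tau\mid\Psi,\Phi)\le\mathbb E|C|\log\lambda+2\,\mathbb E|W|/\lambda+kJ. \tag{8}$$

Without $\Phi$, encode $|W|$ in unary, encode $f(W)$ in $O((|W|+1)\log\lambda)$ bits, and write out $C$ and $o$. This gives

$$H_2:=H(\tau\mid\Psi)=O\big((\mathbb E|W|+1)\log\lambda+\omega\,\mathbb E|C|+kJ\big). \tag{9}$$

*Step 4: The information.* Since $\mathbf T$ is a function of $(\Phi,\mathbf X)$, independence gives

$$I(\mathbf S;M\mid\mathbf X,\boldsymbol\xi)\le I(\mathbf S;\tau\mid\Psi,\Phi,\mathbf X,\boldsymbol\xi)\le H_1.$$

Put $\Lambda=(\Psi,\boldsymbol\xi,\tau)$. Then $I(\Phi;\Lambda)=I(\Phi;\tau\mid\Psi,\boldsymbol\xi)\le H_2$, and

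$$H(\mathbf T\mid\Phi,\Lambda)=H(\mathbf X\mid\Phi,\Psi,\boldsymbol\xi,\tau)\ge H(\mathbf X\mid\boldsymbol\xi)-H_1.$$

Lemma 3 now yields

$$I(\mathbf X;M\mid\boldsymbol\xi)=H(\mathbf X\mid\boldsymbol\xi)-H(\mathbf X\mid\mathbf T,\Lambda)\le H_1+\frac{H_2+k2^q\log(U+1)}q.$$

Take $q=\lfloor\frac12\log U\rfloor$. The total information is at most $2H_1+H_2/q+O(k\sqrt U)$. Since $\omega/q=O(1)$, the lemma follows from (7)–(9). ∎

### 4.4 The Lower Bound for the Track Problem

**Theorem 1.** *Fix $p\in(0,1)$ and suppose $\omega=O(\log U)$. There is a constant $C_0$ with the following property. If $t\ge2$,*

$$\min\{\log\ell,\log U\}\ge C_0\,t\log t,\qquad NK\ge C_0,$$

*then every algorithm for the track problem whose error satisfies (5) makes more than $t\ell U$ probes in expectation.*

*Proof.* Suppose it makes at most $t\ell U$ probes in expectation. Choose $\lambda=\Theta(t^2)$ large enough that $C_1t\log\lambda/\lambda\le\epsilon/32$. Recall that $J=U/(NK)$. For a sufficiently large $C_0$,

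$$\frac{C_1t\log\lambda}{\log U}\le\frac\epsilon{32},\qquad C_1\left(\frac{\log\lambda}{\log U}+kJ+k\sqrt U\right)\le\frac{\epsilon kU}4.$$

Lemmas 2 and 4 then give, at every internal node,

$$\frac{\epsilon kU}4\le C_1\log\lambda\left(\mathbb E|W\cap R|+\frac{\mathbb E|W|+\mathbb E|R|}\lambda+\frac{\mathbb E|W|}{\log U}\right).$$

On one level of the tree, the values of $k$ sum to $\ell/2$. The values of $\mathbb E|W|+\mathbb E|R|$ sum to at most $t\ell U$, because the time intervals are disjoint. Every level therefore has

$$\sum\mathbb E|W\cap R|\ge\frac{\epsilon\ell U}{16\,C_1\log\lambda}.$$

Charge each cell of $W\cap R$ to its first probe in the right rounds. The preceding write to that cell lies in the left rounds. The node is thus the lowest common ancestor of that write and that probe, so no probe is charged twice.

Summing over the $\log\ell$ levels gives $\log\ell\le16C_1t\log\lambda/\epsilon=O(t\log t)$. This is a contradiction when $C_0$ is large enough. ∎

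## 5 Lower Bounds for AGP on Dynamic Graphs

**Theorem 2.** *Fix constants $t_u\ge1$ and $\beta,c,p\in(0,1)$, and a cell size $O(\log n)$. There is a constant $h_0$ such that the following holds for all constants $\kappa\ge1$ and $a,b\ge0$ with $a+b=1$.*

*Let $w$ be $(h,\kappa)$-regular for some $h\ge h_0$. Let $\delta$ be at most a sufficiently small constant, and let $n$ be sufficiently large. Consider any data structure for $n$-vertex graphs with amortized update time $t_u$.*

1. *If it answers entry queries and $n^\beta\le\bar L/\delta\le n$, then $t_q=\Omega(\bar L/\delta)$.*
2. *If it answers vector queries, $b>0$, and $n^\beta\le\bar L\delta^{-1/b}\log(1/\delta)\le n$, then $t_q=\Omega(\bar L\delta^{-1/b}\log(1/\delta))$.*

*Both bounds hold for graphs with $O(n)$ edges, even when $a,b,w,\delta$ and $s$ are fixed in advance.*

By Fact 1, both bounds are tight. In particular, knowing the query parameters in advance saves at most a constant factor.

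### 5.1 Reading Overlaps from a Propagation Vector

Let $0\le\rho\le K$ be an integer. Add the following permanent parts to the tracks:

- a source $s$ with $U$ triangles, which share only the vertex $s$;
- for each group $g$, a *collector* $v_g$ with $NK$ triangles, which share only $v_g$;
- for each group $g$, $\rho$ *reference paths* of length two from $s$ to $v_g$, through new middle vertices.

There are at most $(\ell+8)U$ vertices. In a round that uses column $j$, first replace the matching $\sigma_j$. Then join $s$ to the vertices of $T$ in column $j$, and join each $v_g$ to the vertices of $S$ that belong to group $g$ in column 0. Issue one query, and delete these temporary edges.

At query time,

$$2U\le d_s\le4U,\qquad 2NK\le d_{v_g}\le4NK. \tag{10}$$

A *route* of $g$ is either one of its reference paths or a path from $s$ to $v_g$ along a track attached to both. The number $r_g$ of routes equals $\rho$ plus the overlap of $g$, so $r_g\le2K$.

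**Lemma 5.** *Suppose $w$ is $(h,\kappa)$-regular, $h\ge2\ell+10$ and $N\ge4h$. There is $c_1\in(0,1)$, depending only on $\ell$ and $\kappa$, such that*

$$c_1\,\frac{h\,r_g}U\le\psi(s,v_g)\le\kappa\,\frac{h\,r_g}U.$$

*Proof.* To reach $v_g$, the walk must leave $s$ along a route of $g$. Each step does so with probability at most $r_g/(2U)$. Hence $\psi(s,v_g)\le\bar Lr_g/(2U)$, which gives the upper bound.

For the lower bound, let $y$ be the source or a collector. Call the route edges at $y$ its *exits*. By (10), they form at most a $1/N$ fraction of the edges at $y$.

Delete the exits and let $\Gamma$ be the component of $y$. It consists of the $\Delta$ triangles at $y$ and some number $z\le\Delta$ of attached tracks. The stationary probability of $y$ in $\Gamma$ is

$$\frac{2\Delta+z}{6\Delta+2z(\ell+1)}\ge\frac1{2(\ell+1)}.$$

By reversibility and Cauchy–Schwarz, the return probability at every even time is at least the stationary probability. For an odd time of at least 3, first walk around a triangle, which has probability at least $\frac23\cdot\frac14$. Every return probability in $\Gamma$ at a time of at least 2 is therefore at least $1/(12(\ell+1))$.

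Restoring the exits multiplies the probability of a trajectory of length at most $2h$ by at least $(1-1/N)^{2h}\ge1/2$. So, at every time from 2 to $2h$, the walk from $y$ is back at $y$ without having used an exit with probability at least

$$\zeta=\frac1{24(\ell+1)}.$$

Now fix $i\in[h,2h]$ and a route of length $e\le\ell+2$. Its internal vertices have degree at most 3. For $2\le i'\le i-e-2$, consider the event that the walk from $s$:

- is at $s$ at time $i'$ without having used an exit;
- then follows this route directly to $v_g$;
- is at $v_g$ again at time $i$.

This event has probability at least $\zeta^2\,3^{-(\ell+1)}/(4U)$. There are at least $h-\ell-5\ge h/2$ choices of $i'$. The events are disjoint over routes and over $i'$, since each specifies the first exit used and its time.

Summing them, and using $\sum_{i=h}^{2h}w_i\ge1/\kappa$, proves the lower bound with $c_1=\zeta^2\,3^{-(\ell+1)}/(8\kappa)$. ∎

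### 5.2 Proof of Theorem 2

Building the graph takes at most $9\ell U$ updates, and each round takes at most $6U$. If $t_q\le U$, the whole sequence costs at most $(15t_u+1)\ell U$ probes in expectation.

Let $\nu$ be a constant such that a majority vote of $\nu$ independent trials reduces error $1/3$ to at most $\epsilon(1/2)/32$. Put $t=\nu(15t_u+1)$. Below we will have $U\ge n^{\beta/2}$, so cells have $O(\log U)$ bits even when $\nu$ copies of the structure share the memory.

Choose a constant $\ell$ large enough for Theorem 1, both with the given $p$ and with $p=1/2$. Set $h_0=2\ell+10$, which does not depend on $\kappa$. It remains to choose parameters for which the queries solve the track problem. Theorem 1 then forces $t_q>U$. In each part, $\gamma>0$ denotes a sufficiently small constant.

**Entry Queries.** Take

$$J=K=1,\qquad\rho=0,\qquad U=N=\lfloor\gamma h/\delta\rfloor.$$

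Then $U=\Theta(\bar L/\delta)$. A small $\gamma$ ensures $(\ell+8)U\le n$, and a small $\delta$ ensures $N\ge4h$. For large $n$ we have $U\ge n^{\beta/2}$, so the size conditions of Theorem 1 hold.

If the overlap is 0, then $\boldsymbol\pi(v_1)=0$, and a valid estimate is at most $c\delta$. If the overlap is 1, then (3), (10) and Lemma 5 give

$$\boldsymbol\pi(v_1)\ge\frac{c_1h}{2U}\ge\frac{c_1\delta}{2\gamma}\ge\frac\delta{1-c},$$

and a valid estimate is at least $\delta$. One entry query thus decides a round with error at most $1/3$. The majority over $\nu$ independent copies satisfies (5) with $p=1/2$. Hence $t_q>U=\Omega(\bar L/\delta)$.

**Vector Queries.** Put $\theta=c_1(1-c)/(128\kappa(1+c))$, and take

$$J=\lfloor\gamma\delta^{-1/b}\rfloor,\qquad K=\lfloor\tfrac18\log J\rfloor,\qquad N=4h,\qquad\rho=\lceil\theta K\rceil.$$

Then $U=\Theta(\bar L\delta^{-1/b}\log(1/\delta))$. As before, $(\ell+8)U\le n$ for small $\gamma$, and $U\ge n^{\beta/2}$ for large $n$. For small $\delta$ we have $K\ge\max\{C_0,1/\theta\}$, and so $\rho\le2\theta K$. Also $J16^{-K}\ge\sqrt J$, so $\eta=1-p$ satisfies (5) for small $\delta$.

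The reference paths keep every collector above the threshold. By (3), (10) and Lemma 5,

$$\boldsymbol\pi(v_g)\ge\left(\frac J2\right)^a\frac{c_1h\,\theta K}U\ge\frac{c_1\theta}8\,J^{-b}>\delta.$$

The round's input determines $d_s$ and every $d_{v_g}$. A successful query therefore gives a $(1\pm c)$-approximation of every $\psi(s,v_g)$. By Lemma 5,

$$\psi(s,v_g)\le2\kappa\theta\,\frac{hK}U\quad\text{if the overlap is }0,$$

$$\psi(s,v_g)\ge\frac{c_1}{32}\,\frac{hK}U\quad\text{if the overlap is at least }K/32.$$

Since $(1+c)\,2\kappa\theta<(1-c)\,c_1/32$, one threshold separates the two cases in all groups at once. The query solves the round with error at most $1-p$. Hence $t_q>U=\Omega(\bar L\delta^{-1/b}\log(1/\delta))$. ∎

### 5.3 Consequences

**The Bound of AGP-Dynamic.** For $(a,b)=(0,1)$, propagation preserves the $\ell_1$ norm, so $Z\le\bar L$. Theorem 2 gives the following.

**Corollary 1.** *Let $(a,b)=(0,1)$. Under the respective hypotheses of Theorem 2, entry queries need $\Omega(Z/\delta)$ probes, and vector queries need $\Omega(Z\log(1/\delta)/\delta)$ probes.*

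For $L$-hop propagation with constant $L\ge h_0$ and $\delta=n^{-\Theta(1)}$ in this range, expression (2) is exactly the optimal order for vector queries.

The estimator of [2], however, does not meet the vector guarantee. When $a=0$, all neighbors of a vertex have the same sampling probability. Geometric skips in an adjacency array then implement that estimator with constant sampling overhead and $O(1)$ updates. By Theorem 1 of [2], this takes $O(1/\delta)$ time for constant $L$, which is below our vector lower bound. The accuracy statement of [2] (its Theorem 2) must therefore be read one vertex at a time, as in its proof.

**Dynamic Connectivity.**

**Corollary 2.** *Let $t_u\ge2$, with $t_u\log t_u$ at most a sufficiently small constant times $\log n$. Consider a structure for dynamic connectivity in $n$-vertex forests, with $O(\log n)$-bit cells, amortized update time $t_u$, and error at most $1/3$ per query. Then*

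$$t_q\ge n/2^{O(t_u\log t_u)}.$$

*Proof.* Use Section 5.1 with $J=K=1$, and omit the triangles and reference paths. At most one track is attached to both $s$ and $v_1$, so the graph is always a forest. These two vertices are connected exactly when the overlap is 1.

Take $t=\nu(15t_u+1)$, the smallest $\ell=2^{O(t\log t)}$ allowed by Theorem 1, and $U=\lfloor(n-2)/(\ell+1)\rfloor$. The hypothesis on $t_u$ gives $U\ge\sqrt n$ and $\log U\ge C_0t\log t$. The cost count and majority vote of Section 5.2 give $t_q>U$. ∎

Compared with [8], this allows constant error and gives $\Omega(n)$ at constant update time. It gives $n^{1-o(1)}$ for $t_u=o(\log n/\log\log n)$, whereas the zero-error theorem of [8] reaches $t_u=o(\log n)$.

## 6 Conclusion

Under the hypotheses of Theorem 2, constant amortized update time determines the query complexity of AGP up to a constant factor, and random walks without an index are optimal. For $(a,b)=(0,1)$, the term $Z/\delta$ in the bound of Zhao et al. is unavoidable even for one entry. Simultaneous accuracy costs a further factor of $\Theta(\log(1/\delta))$.

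Several cases remain outside these results: exponents with $a+b>1$, vector queries at $(a,b)=(1,0)$, and query bounds larger than $n$. For $a>0$, our bounds are tight in $\bar L$ and $\delta$, but we make no claim about the graph-dependent quantity $Z$. Finally, the constants in Theorem 2 deteriorate doubly exponentially in $t_u\log t_u$, so the trade-off for growing update time is not determined here.
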